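# Robinson's implicit function theorem under Osgood's condition

Claude

*Autonomous unpublished manuscript*

**Abstract** In the form given to it by Dontchev and Rockafellar, Robinson's implicit function theorem transfers local solvability from an auxiliary mapping $h+F$ to a generalized equation $f(p,x)+F(x)\ni0$ in Banach spaces, provided that $f-h$ has a small Lipschitz constant in $x$. We replace smallness by one of its consequences, a uniform injectivity estimate along the segment from $h$ to $f$. Under this estimate $f-h$ need not be Lipschitz continuous at all: a modulus of continuity $\omega$ with $\int_0^1dr/\omega(r)=\infty$ suffices. The condition is exact, since for every concave modulus violating it the theorem fails in a separable Banach space. Hölder continuous perturbations are admitted under an additional estimate whose constant is tied to the exponent. As a consequence, the measure of noncompactness can be removed from the nonsmooth Robinson theorem of Cibulka and Dontchev when the approximations are uniformly injective on a common neighborhood.

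**Keywords** Implicit function theorems · Generalized equations · Strong regularity · Osgood's condition · Method of continuity

**Mathematics Subject Classification (2020)** 49J53 · 47J07 · 90C31

## 1 Introduction

Since Robinson's paper [18], much of sensitivity analysis in optimization has been conducted in terms of the generalized equation
$$f(p,x)+F(x)\ni0\tag{1}$$
and its solution mapping
$$S(p)=\{x\mid f(p,x)+F(x)\ni0\}.$$
Here $P$, $X$ and $Y$ are Banach spaces, $f:P\times X\to Y$ is a function, and $F:X\rightrightarrows Y$ is an arbitrary set-valued mapping. Equations correspond to $F\equiv0$, and variational inequalities to normal cone mappings $F$.

A *single-valued localization* of $S$ at $\bar p$ for $\bar x\in S(\bar p)$ is a function, defined on a neighborhood of $\bar p$, whose graph agrees with that of $S$ near $(\bar p,\bar x)$. If this function is Lipschitz continuous, we speak of a *Lipschitz localization*. The closed ball with center $x$ and radius $a$ is $\mathbb B_a(x)$.

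Throughout, we fix $\bar x\in S(\bar p)$ and a function $h:X\to Y$ with $h(\bar x)=f(\bar p,\bar x)$, and we put
$$g(p,x)=f(p,x)-h(x),\qquad G=h+F.$$
Thus $g(\bar p,\bar x)=0$ and $0\in G(\bar x)$. Robinson took for $h$ the linearization of $f(\bar p,\cdot)$. Dontchev and Rockafellar [7, Theorem 2.1] allowed much cruder approximations; see also [8].

**Theorem 1.1** (Dontchev and Rockafellar). *Let $f(\cdot,\bar x)$ be continuous at $\bar p$, and for all $p$ near $\bar p$ let $g(p,\cdot)$ have Lipschitz constant $\mu$ on a fixed neighborhood of $\bar x$. Suppose $G^{-1}$ has a Lipschitz localization at $0$ for $\bar x$ with constant $\gamma$, where $\gamma\mu<1$. Then $S$ has a single-valued localization $s$ at $\bar p$ for $\bar x$, continuous at $\bar p$, which satisfies*
$$\|s(p')-s(p)\|\le\kappa\,\|f(p',s(p))-f(p,s(p))\|\quad\text{for } p,p' \text{ near }\bar p\tag{2}$$
*with $\kappa=\gamma/(1-\gamma\mu)$.*

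Later work replaced the single approximation by a convex set of linear ones. Izmailov [12] combined Robinson's theorem with Clarke's inverse function theorem [4] in finite dimensions. Cibulka and Dontchev [1] extended this to Banach spaces, covering also the inverse function theorem of Páles [17]. To state their result, let $\chi(\mathcal A)$, for a bounded set $\mathcal A\subset\mathcal L(X,Y)$, be the infimum of all $r$ such that finitely many balls of radius $r$ centered in $\mathcal A$ cover $\mathcal A$. Let $\operatorname{lip}(\sigma;0)$ be the infimum of the Lipschitz constants of $\sigma$ on neighborhoods of $0$.

**Theorem 1.2** (Cibulka and Dontchev). *Let $\varphi:X\to Y$ satisfy $0\in\varphi(\bar x)+F(\bar x)$, and let $\mathcal A\subset\mathcal L(X,Y)$ be bounded and convex. Suppose that for all $x,x'$ near $\bar x$ there is $A\in\mathcal A$ with*
$$\|\varphi(x)-\varphi(x')-A(x-x')\|\le\mu\|x-x'\|.$$
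*Suppose also that for every $A\in\mathcal A$ the inverse of $\varphi(\bar x)+A(\cdot-\bar x)+F$ has a Lipschitz localization $\sigma_A$ at $0$ for $\bar x$, and that*
$$(\mu+\chi(\mathcal A))\sup_{A\in\mathcal A}\operatorname{lip}(\sigma_A;0)<1.$$
*Then $(\varphi+F)^{-1}$ has a Lipschitz localization at $0$ for $\bar x$.*

Related criteria for openness in terms of families of operators are found in [3, 9].

In both theorems the perturbation is Lipschitz continuous and subject to a smallness condition. In both, the hypotheses also make the mappings $(1-t)h+tf(p,\cdot)+F$, $0\le t\le1$, locally injective with a uniform estimate. We ask when this estimate, together with the invertibility of $G$, already produces solutions of (1). The difficulty lies in existence. In finite dimensions one can appeal to Brouwer's invariance of domain theorem. In infinite dimensions a continuous expanding map may fail to be onto even when its range has interior points; see [11, 15].

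We answer the question completely in terms of the modulus of continuity $\omega$ of $g(p,\cdot)$, taken to be concave. Solutions exist for all such problems, in all Banach spaces, if and only if
$$\int_0^1\frac{dr}{\omega(r)}=\infty.\tag{3}$$
Sufficiency is proved in Sect. 2 (Theorem 2.1), along with a variant for Hölder moduli under an additional estimate (Theorem 2.2). In Sect. 3 we derive a common extension of Theorems 1.1 and 1.2 and an application to complementarity problems. Necessity is proved in Sect. 4 (Theorem 4.1).

Several of the ideas have older sources. Carrying solvability along a segment by an a priori estimate is the method of continuity; see [10, Theorem 5.2], and [20] for a recent version for differentiable maps. For Lipschitz continuous $g$ that method amounts to finitely many contraction steps. For non-Lipschitz $g$ a step need not be a contraction, however short it is, and we propagate approximate solvability instead.

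Condition (3) is Osgood's uniqueness condition for differential equations [16], and the hypothesis of Theorem 2.2 is patterned on that of Krasnosel'skii and Krein [13]. Shkarin [19] showed that (3) is sharp for existence in differential equations in Banach spaces. Our counterexample uses the device, familiar from Dieudonné [6], of forcing any solution not to vanish at infinity. Finally, continuous strongly accretive operators are surjective without any condition on their modulus [5]. That theory rests on a one-sided inequality and is not subsumed here.

## 2 Robinson's theorem: beyond Lipschitz continuity

Two definitions are needed.

**Moduli.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes at $0$ and nowhere else. It is an *Osgood modulus* if (3) holds.

By concavity, $\omega(r)/r$ is nonincreasing. Examples of Osgood moduli are $Lr$, with any $L>0$, and moduli equal to $r\log(1/r)$ or $r\log(1/r)\log\log(1/r)$ near $0$.

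**The segment estimate.** Let $U$, $V$ and $W$ be neighborhoods of $\bar p$, $\bar x$ and $0\in Y$, and let $\Gamma=\operatorname{gph}G\cap(V\times W)$. The *segment estimate* holds with constant $\kappa>0$ if
$$\|x-x'\|\le\kappa\,\|y-y'+t(g(p,x)-g(p,x'))\|\tag{4}$$
for all $p\in U$, $t\in[0,1]$ and $(x,y),(x',y')\in\Gamma$.

The vector $y+tg(p,x)$ belongs to $(1-t)h(x)+tf(p,x)+F(x)$. So (4) expresses the uniform injectivity described in Sect. 1. It does not assert that any inclusion has a solution.

**Theorem 2.1** (implicit functions under Osgood's condition). *Let $\omega$ be an Osgood modulus. Assume, for some neighborhoods $U,V,W$ as above, that*

(a) *$f(\cdot,\bar x)$ is continuous at $\bar p$, and $\|g(p,x)-g(p,x')\|\le\omega(\|x-x'\|)$ for all $p\in U$ and $x,x'\in V$;*

(b) *$G^{-1}$ has a Lipschitz localization $\sigma$ at $0$ for $\bar x$;*

(c) *the segment estimate holds with constant $\kappa$.*

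*Then there are $a,\delta>0$ and a neighborhood $U'$ of $\bar p$ such that, for $p\in U'$ and $\|z\|\le\delta$, the inclusion $f(p,x)+F(x)\ni z$ has exactly one solution in $\mathbb B_a(\bar x)$. This solution is Lipschitz continuous in $z$ with constant $\kappa$. Moreover, $S$ has a single-valued localization $s$ at $\bar p$ for $\bar x$ which is continuous at $\bar p$ and satisfies (2) with the constant $\kappa$ of (c).*

Theorem 1.1 is a special case, with the same constant. Indeed, under its hypotheses and for small $U,V,W$, points of $\Gamma$ satisfy
$$\|x-x'\|\le\gamma\|y-y'\|\le\gamma\|y-y'+t(g(p,x)-g(p,x'))\|+\gamma\mu\|x-x'\|,$$
which is (4) with $\kappa=\gamma/(1-\gamma\mu)$.

It would not suffice to impose (4) only at $t=0$ and $t=1$. A counterexample is $F\equiv0$, $h=I$ and $f(p,x)=Ax-p$, where $A$ is the right shift on $\ell^2$.

Hölder moduli violate (3). They can still be handled if the right side of (4) also controls the increments of $tg$.

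**Theorem 2.2** (Hölder continuous perturbations). *Let (a), (b) and (c) hold with $\omega(r)=Lr^\alpha$, where $0<\alpha<1$. Assume in addition that*

(d) *there is $K>0$ with $2K(1-\alpha)<1$ such that, for all $p\in U$, $t\in[0,1]$ and $(x,y),(x',y')\in\Gamma$,*
$$t\|g(p,x)-g(p,x')\|\le K\|y-y'+t(g(p,x)-g(p,x'))\|.$$

*Then the conclusions of Theorem 2.1 hold. If $F\equiv0$ and $h$ has Lipschitz constant $\ell$ on $V$, then (d) follows from (c) whenever $2(1+\ell\kappa)(1-\alpha)<1$.*

Both theorems come from a covering lemma which takes over the role of the contraction principle. The lemma is governed by a scalar recursion.

**Admissible functions.** Let $w:[0,1]\times[0,\infty)\to[0,\infty)$ be nondecreasing in its second argument, with $w(t,r)\le\hat\omega(r)$ for some modulus $\hat\omega$. For an integer $N\ge1$, put $\tau=1/N$ and
$$E_j(u)=u+\tau\,w(j\tau,2u),\qquad j=0,\dots,N-1.$$
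Each $E_j$ is nondecreasing, and $E_j(u)\ge u$. We call $w$ *admissible* if for every $b>0$ there is $\rho>0$ such that, for all sufficiently large $N$,
$$(E_{N-1}\circ\dots\circ E_0)(\rho)\le b\quad\text{and}\quad(E_0\circ\dots\circ E_{N-1})(\rho)\le b.\tag{5}$$

**Lemma 2.3** *The following functions are admissible:*

(i) *$w(t,r)=\omega(\kappa r)$, where $\omega$ is an Osgood modulus and $\kappa>0$;*

(ii) *$w(t,r)=\min\{Cr^\alpha,Kr/t\}$ for $t>0$ and $w(0,r)=Cr^\alpha$, where $C,K>0$, $0<\alpha<1$ and $2K(1-\alpha)<1$.*

*Proof* (i) Since $\omega$ is nondecreasing, for $u>0$ we have
$$\int_u^{E_j(u)}\frac{dr}{\omega(2\kappa r)}\le\frac{E_j(u)-u}{\omega(2\kappa u)}=\tau.$$
Let $u^*$ be the value of either composition in (5). Adding $N$ such inequalities gives $\int_\rho^{u^*}dr/\omega(2\kappa r)\le1$. By (3) there is $\rho\in(0,b)$ with $\int_\rho^b dr/\omega(2\kappa r)>1$, and then $u^*\le b$.

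(ii) Put $\lambda=2K(1-\alpha)<1$ and let $u>0$. The bound $w(t,r)\le Cr^\alpha$ and the concavity of $u^{1-\alpha}$ give
$$E_j(u)^{1-\alpha}\le u^{1-\alpha}+(1-\alpha)u^{-\alpha}\tau C(2u)^\alpha\le u^{1-\alpha}+2C\tau.\tag{6}$$
For $j\ge1$ we also have $E_j(u)\le(1+2K/j)u$, and hence
$$E_j(u)^{1-\alpha}\le \exp(\lambda/j)\,u^{1-\alpha}.\tag{7}$$
Fix $\theta\in(0,1)$, let $N\ge1/\theta$, and put $n=\lceil\theta N\rceil$. Then $n\tau\le2\theta$ and $\sum_{j=n}^{N-1}1/j\le1+\log(1/\theta)$. Use (6) for $j<n$ and (7) for $j\ge n$. In either order of composition, the resulting value $u^*$ satisfies
$$(u^*)^{1-\alpha}\le\exp(\lambda)\,\theta^{-\lambda}\big(\rho^{1-\alpha}+4C\theta\big).$$
Because $\lambda<1$, we can make the right side less than $b^{1-\alpha}$ by choosing first $\theta$ and then $\rho$ small. □

**Lemma 2.4** (covering lemma). *Let $w$ be admissible, let $b>0$, and let $\rho$ be as in (5). Consider $T:\mathbb B_b(0)\to Y$, where $\mathbb B_b(0)\subset Y$ and $T(0)=0$, and write $R_t(y)=y+tT(y)$. If*
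$$\|T(y)-T(y')\|\le w\big(t,\|R_t(y)-R_t(y')\|\big)\quad\text{for all }t\in[0,1],\ y,y'\in\mathbb B_b(0),\tag{8}$$
*then $R_1(\mathbb B_b(0))\supset\mathbb B_\rho(0)$.*

*Proof* Take $N$ large enough for (5), and let $M=\hat\omega(2b)$. Define
$$\rho_N=\rho,\quad\rho_j=E_j(\rho_{j+1});\qquad u_0=\tau M,\quad u_{j+1}=E_j(u_j);\qquad d_j=u_j-\tau M.$$
Then $\rho=\rho_N\le\dots\le\rho_0\le b$. Also $d_0=0$ and $d_{j+1}=d_j+\tau w(j\tau,2u_j)$. We prove by induction on $j=0,\dots,N$ that
$$\text{for every } z\in\mathbb B_{\rho_j}(0)\text{ there is }y\in\mathbb B_b(0)\text{ with }\|R_{j\tau}(y)-z\|\le d_j.\tag{9}$$
For $j=0$ take $y=z$.

Suppose (9) holds for some $j<N$. Write $R=R_{j\tau}$ and let $\|z\|\le\rho_{j+1}$. There is $y_1\in\mathbb B_b(0)$ with
$$\|R(y_1)-z\|\le\min\{d_j,\|z\|\}.$$
Indeed, $y_1=0$ will do if $\|z\|\le d_j$, and otherwise (9) supplies $y_1$. Then $\|R(y_1)\|\le2\rho_{j+1}$, so (8) with $y'=0$ yields
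$$\|T(y_1)\|\le w(j\tau,2\rho_{j+1})\le M.$$
The point $z_1=z-\tau T(y_1)$ therefore has norm at most $E_j(\rho_{j+1})=\rho_j$. A second use of (9) gives $y_2\in\mathbb B_b(0)$ with $\|R(y_2)-z_1\|\le d_j$. It follows that
$$\|R(y_2)-R(y_1)\|\le2d_j+\tau M\le2u_j.$$
Now
$$R_{(j+1)\tau}(y_2)-z=\big(R(y_2)-z_1\big)+\tau\big(T(y_2)-T(y_1)\big).$$
By (8), this vector has norm at most $d_j+\tau w(j\tau,2u_j)=d_{j+1}$. The induction is complete.

Next, $d_N\to0$ as $N\to\infty$. To see this, let $\varepsilon>0$ and let $\rho'$ be the number given by admissibility for $\varepsilon$ in place of $b$. For large $N$ we have $u_0=M/N\le\rho'$, and the monotonicity of the $E_j$ gives $d_N\le u_N\le\varepsilon$.

Hence for each $z\in\mathbb B_\rho(0)$ there is a sequence $y^N\in\mathbb B_b(0)$ with $R_1(y^N)\to z$. By (8) at $t=1$, the sequence $T(y^N)$ is Cauchy. So $y^N=R_1(y^N)-T(y^N)$ converges to some $y\in\mathbb B_b(0)$. By (8) at $t=0$, $T$ is continuous, and therefore $R_1(y)=z$. □

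*Proof of Theorems 2.1 and 2.2* Choose $\beta>0$ with $\mathbb B_{2\beta}(0)\subset W$. Choose $a>0$ with $\mathbb B_a(\bar x)\subset V$ and $\omega(a)\le\beta$. Finally choose $b\in(0,\beta]$ such that $\sigma$ is defined on $\mathbb B_b(0)$ and maps it into $\mathbb B_a(\bar x)$. Then $(\sigma(y),y)\in\Gamma$ for all $y\in\mathbb B_b(0)$.

For $p\in U$ and $y\in\mathbb B_b(0)$, set
$$T(y)=g(p,\sigma(y))-g(p,\bar x).$$
We have $T(0)=0$, and (a) and (c) give
$$\|T(y)-T(y')\|\le\omega(\|\sigma(y)-\sigma(y')\|)\le\omega\big(\kappa\|R_t(y)-R_t(y')\|\big).$$
In the case of Theorem 2.1, this is (8) with the function in Lemma 2.3(i). In the case of Theorem 2.2, it combines with (d) to give (8) with the function in Lemma 2.3(ii), where $C=L\kappa^\alpha$. In both cases Lemma 2.4 provides $\rho\in(0,b]$, independent of $p$, such that $R_1(\mathbb B_b(0))\supset\mathbb B_\rho(0)$.

Let $\delta=\rho/2$ and $U'=\{p\in U\mid\|g(p,\bar x)\|\le\delta\}$. Since $g(p,\bar x)=f(p,\bar x)-f(\bar p,\bar x)$, the set $U'$ is a neighborhood of $\bar p$. Given $p\in U'$ and $\|z\|\le\delta$, there is $y\in\mathbb B_b(0)$ with $y+T(y)=z-g(p,\bar x)$. The point $x=\sigma(y)\in\mathbb B_a(\bar x)$ then satisfies
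$$z=y+g(p,x)\in G(x)+g(p,x)=f(p,x)+F(x).$$
This proves existence.

If $x\in\mathbb B_a(\bar x)$ is any solution for such $p$ and $z$, then $y=z-g(p,x)$ lies in $G(x)$ and $\|y\|\le2\delta+\omega(a)\le2\beta$. Thus $(x,y)\in\Gamma$. Now (4) at $t=1$ gives both uniqueness and Lipschitz continuity in $z$ with constant $\kappa$.

Let $s(p)$ be the solution for $z=0$. For $p,p'\in U'$, apply (4) with $t=1$ and parameter $p'$ to the points $(s(p),-g(p,s(p)))$ and $(s(p'),-g(p',s(p')))$ of $\Gamma$. This gives
$$\|s(p)-s(p')\|\le\kappa\|g(p',s(p))-g(p,s(p))\|,$$
which is (2). Taking $p=\bar p$, so that $s(p)=\bar x$, shows that $s$ is continuous at $\bar p$.

For the last assertion of Theorem 2.2, note that on $\Gamma$ we then have $\|y-y'\|\le\ell\|x-x'\|$. By (4) and the triangle inequality, the inequality in (d) holds with $K=1+\ell\kappa$. □

## 3 Families of approximations and complementarity problems

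We now give two ways of verifying the segment estimate. The first uses a convex family of approximations, which may be nonlinear and need not be bounded or compact. Local solvability is required of one member only.

**Corollary 3.1** (families of approximations). *Let (a) and (b) of Theorem 2.1 hold with an Osgood modulus. Let $\mathcal H$ be a convex set of functions from $X$ to $Y$ that contains $h$, and let $\gamma>0$ and $\mu\ge0$ satisfy $\gamma\mu<1$. Assume that*

(i) *for all $p\in U$ and $x,x'\in V$ there is $k\in\mathcal H$ with*
$$\|f(p,x)-f(p,x')-k(x)+k(x')\|\le\mu\|x-x'\|;$$

(ii) *for all $k\in\mathcal H$ and all $(x,h(x)+v),(x',h(x')+v')\in\Gamma$,*
$$\|x-x'\|\le\gamma\|k(x)+v-k(x')-v'\|.$$

*Then the conclusions of Theorem 2.1 hold with $\kappa=\gamma/(1-\gamma\mu)$.*

*Proof* Fix $p\in U$, $t\in[0,1]$ and two points of $\Gamma$. Write $y=h(x)+v$, and let $\Delta$ denote the difference of a quantity between the two points. Take $k$ from (i) and put $k_t=(1-t)h+tk\in\mathcal H$. Then
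$$\Delta k_t+\Delta v=\Delta y+t\Delta g-t(\Delta f-\Delta k).$$
By (ii), $\|\Delta x\|\le\gamma\|\Delta y+t\Delta g\|+\gamma\mu\|\Delta x\|$, which gives (4). □

The choice $\mathcal H=\{h\}$ returns Theorem 1.1. Theorem 1.2 follows by a finite covering argument like that in [2, Theorem 3.1]. Choose $\gamma_0>\sup_A\operatorname{lip}(\sigma_A;0)$ and $\nu>\chi(\mathcal A)$ with $\gamma_0(\mu+\nu)<1$. Cover $\mathcal A$ by balls of radius $\nu$ centered at $A_1,\dots,A_n\in\mathcal A$. Put
$$f(p,x)=\varphi(x)-p,\qquad k_A=\varphi(\bar x)+A(\cdot-\bar x),\qquad\mathcal H=\{k_A\mid A\in\mathcal A\},$$
with $P=Y$, $\bar p=0$ and $h=k_{A_1}$. Conditions (b) and (i) are assumed, and (a) holds with a linear modulus because $\mathcal A$ is bounded. For small $V$ and $W$, the inequality in (ii) holds with constant $\gamma_0$ for the finitely many $k_{A_i}$. It therefore holds for every $k_A$ with $\gamma=\gamma_0/(1-\gamma_0\nu)$, and $\gamma\mu<1$.

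Thus $\chi(\mathcal A)$ serves only to produce a common neighborhood in (ii). When one is known beforehand, noncompactness costs nothing. This matters already for the diagonal operators on $\ell^2$ with entries in $[0,L]$, which arise from coordinatewise nonlinearities and have $\chi=L/2$.

The second application involves no convex family and no smallness condition. Let $X=Y=\ell^\infty$. For $x\ge0$ let $F(x)=\{v\in\ell^\infty\mid v\le0,\ v_ix_i=0\text{ for all }i\}$, and let $F(x)=\emptyset$ otherwise. Then (1) is the complementarity problem
$$x\ge0,\qquad f(p,x)\ge0,\qquad x_if_i(p,x)=0\ \text{ for all }i.$$
The hypothesis below is a version of the uniform P-function property, known from the finite-dimensional theory [14].

**Corollary 3.2** (complementarity problems). *In this setting let $f(\cdot,\bar x)$ be continuous at $\bar p$, and let the functions $f(p,\cdot)$, $p\in U$, have a common Osgood modulus $\omega$ on $V$. Suppose there is $\nu\in(0,1]$ such that, for all $p\in U$ and $x,x'\in V$, some index $i$ satisfies*
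$$|x_i-x_i'|\ge\nu\|x-x'\|\quad\text{and}\quad(x_i-x_i')\big(f_i(p,x)-f_i(p,x')\big)\ge\nu|x_i-x_i'|^2.$$
*Then the conclusions of Theorem 2.1 hold with $\kappa=\nu^{-2}$.*

*Proof* Take $h(x)=f(\bar p,\bar x)+x-\bar x$. Then $G^{-1}(y)$ is the positive part of $y+\bar x-f(\bar p,\bar x)$, so (b) holds. Condition (a) holds with the modulus $\omega(r)+r$, which is Osgood because $r\le\omega(r)/\omega(1)$ on $[0,1]$.

In the notation of the preceding proof, the vector in (4) is $z=(1-t)\Delta x+t\Delta f+\Delta v$. Since $\Delta x_i\Delta v_i\ge0$, the index in the hypothesis gives $z_i\Delta x_i\ge\nu|\Delta x_i|^2$. Hence $\|z\|\ge\nu|\Delta x_i|\ge\nu^2\|\Delta x\|$, which is (c). □

## 4 Necessity of Osgood's condition

Our second main result shows that Theorem 2.1 fails for every modulus that it does not cover, even when $F$ is a closed linear operator.

**Theorem 4.1** (failure for non-Osgood moduli). *Let $\omega$ be a modulus with $\int_0^1dr/\omega(r)<\infty$. Then there are a separable Banach space $X$, an injective operator $\Sigma\in\mathcal L(X,X)$ with $\|\Sigma\|\le1$, and a function $q:X\to X$ with $q(0)=0$ for which the following is true. For the data*
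$$P=Y=X,\quad f(p,x)=q(x)-p,\quad h=0,\quad F=\Sigma^{-1},\quad\bar p=\bar x=0,$$
*conditions (a), (b) and (c) of Theorem 2.1 hold with this $\omega$, with $\kappa=12$, and with $U=W=X$ and $V=\mathbb B_1(0)$. Nevertheless $S(p)\cap\mathbb B_1(0)=\emptyset$ for some $p$ arbitrarily close to $0$.*

*If $\omega(r)=r^\alpha$ with $0<\alpha<1$, one can take $\Sigma=(1-\alpha)I$.*

*Proof* For $r>0$ put
$$\Theta(r)=\int_0^r\frac{du}{\omega(u)},\qquad m(r)=\frac{r}{\omega(r)\Theta(r)}.$$
The function $\Theta$ is increasing and concave, with limit $0$ at $0$, so $r/\Theta(r)$ is nondecreasing. Since $\omega$ is nondecreasing, we have $0<m(r)\le1$ and
$$\Theta(r/2)\le\Theta(r)-\frac r{2\omega(r)}=\Big(1-\frac{m(r)}2\Big)\Theta(r).\tag{10}$$
Since $\omega(u)\le u\,\omega(r)/r$ for $u\ge r$, and $\log3>1$, we also have
$$\Theta(3r)\ge\Theta(r)+\frac r{\omega(r)}.\tag{11}$$

*Step 1: construction.* Let $Q=(0,1]\times[-1,1]$. Let $\Omega$ be the topological disjoint union of the spaces $Q^n$, $n\ge0$, where $Q^0$ consists of a single point $o$. Every other point of $\Omega$ has the form $(\xi,r,c)$ with $\xi\in\Omega$ and $(r,c)\in Q$.

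Let $X=C_0(\Omega)$ be the space of continuous real functions vanishing at infinity, with the supremum norm. It is separable, because $\Omega$ is locally compact and second countable. For each $x\in X$, the function $|x|$ attains its maximum, and $\sup_{Q^n}|x|\to0$ as $n\to\infty$.

Define
$$(\Sigma y)(o)=m(1)y(o),\qquad(\Sigma y)(\xi,r,c)=m(r)\,y(\xi,r,c).$$
This is multiplication by a continuous function with values in $(0,1]$. So $\Sigma$ is injective, $\|\Sigma\|\le1$, and (b) holds with $\sigma=\Sigma$. If $\omega(r)=r^\alpha$, then $m\equiv1-\alpha$.

For $(r,c)\in Q$ and $u\in\mathbb R$, let
$$\phi_{r,c}(u)=\frac{\omega(r)}r\int_0^u\mathbf 1_{[c,c+r]}(v)\,dv.$$
This is jointly continuous in $(r,c,u)$, and
$$|\phi_{r,c}(u)-\phi_{r,c}(u')|\le\frac{\omega(r)}r\min\{r,|u-u'|\}\le\omega\big(\min\{r,|u-u'|\}\big).\tag{12}$$
Moreover,
$$|\phi_{r,c}(u)-\phi_{r,c}(u')|=\omega(r)\quad\text{if }|u-u'|\ge r\text{ and }c=\min\{u,u'\}.\tag{13}$$
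Define
$$q(x)(o)=0,\qquad q(x)(\xi,r,c)=\phi_{r,c}(x(\xi)).$$
The function $q(x)$ is continuous on $\Omega$. For $\eta\in(0,1]$, (12) shows that $|q(x)|\le\omega(\eta)$ outside the compact set $\{|x|\ge\eta\}\times[\eta,1]\times[-1,1]$. Hence $q(x)\in X$. Also $q(0)=0$, and (12) gives $\|q(x)-q(x')\|\le\omega(\|x-x'\|)$. Thus (a) holds.

*Step 2: propagation of differences.* Let $x=\Sigma y$ and $x'=\Sigma y'$ lie in $\mathbb B_1(0)$, and let $t\in[0,1]$. Put
$$z=y-y'+t(q(x)-q(x')),\qquad D(\xi)=|x(\xi)-x'(\xi)|,$$
$$d=\|x-x'\|,\qquad \zeta=\sup_{\Omega\setminus\{o\}}|z|\le\|z\|.$$
We have $x-x'=\Sigma z-t\Sigma(q(x)-q(x'))$. Therefore $D(o)\le\|z\|$ and
$$\Big|\,D(\xi,r,c)-t\,m(r)\,\big|\phi_{r,c}(x(\xi))-\phi_{r,c}(x'(\xi))\big|\,\Big|\le m(r)\,\zeta.\tag{14}$$
We claim that
$$t<\Theta(r)+\frac{\zeta}{\omega(r)}\quad\text{whenever }0<r\le\min\{d,1\}.\tag{15}$$
Suppose this fails for some such $r$. Let $\xi$ be any point with $D(\xi)\ge r$, and take $c=\min\{x(\xi),x'(\xi)\}\in[-1,1]$. By (13) and (14),
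$$D(\xi,r,c)\ge m(r)\big(t\omega(r)-\zeta\big)\ge m(r)\omega(r)\Theta(r)=r.$$
Starting at a point where $D=d$ and repeating this step, we find a point with $D\ge r$ in $Q^n$ for every large $n$. That is impossible for $x-x'\in C_0(\Omega)$, so (15) holds.

*Step 3: the segment estimate.* We must show that $d\le12\|z\|$. Suppose instead that $d>12\|z\|$. Since $d\le2$, we may use (15) with $r=d/12>\zeta$. Together with (11), this gives
$$t<\Theta(d/4).\tag{16}$$
As $D(o)\le\|z\|<d$, the maximum of $D$ is attained at a point of the form $(\xi,r,c)$, with $r$ now denoting the coordinate of that point. There (12) and (14) give
$$d\le m(r)\|z\|+\frac{t\min\{r,d\}}{\Theta(r)}.\tag{17}$$

If $r\le d/2$, then (16) and the monotonicity of $r/\Theta(r)$ show that
$$\frac{tr}{\Theta(r)}\le\frac{t\,d/2}{\Theta(d/2)}\le\frac d2.$$
So (17) gives $d\le2\|z\|$.

If $r>d/2$, then $t<\Theta(r/2)$ by (16). From (10) and (17) we obtain
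$$d\le m(r)\|z\|+\Big(1-\frac{m(r)}2\Big)d,$$
and again $d\le2\|z\|$.

Both cases contradict $d>12\|z\|$. Hence (c) holds with $\kappa=12$.

*Step 4: absence of solutions.* For $\varepsilon>0$, let $p\in X$ equal $\varepsilon$ at the isolated point $o$ and $0$ elsewhere. Suppose $x\in S(p)\cap\mathbb B_1(0)$. Then $x=\Sigma y$ with $y+q(x)=p$, and in particular $x(o)=m(1)\varepsilon>0$.

Apply Step 2 with $x'=y'=0$ and $t=1$. Here $z=p$, $\zeta=0$ and $d>0$. So (15) says that $1<\Theta(r)$ for all small $r>0$. This is false, since $\Theta(r)\to0$. □

For ordinary equations the same example shows that the restriction on the exponent in Theorem 2.2 has the right order.

**Corollary 4.2** (the Hölder threshold for equations). *Let $0<\alpha<1$. Consider problems in which $F\equiv0$, $h$ is affine with invertible linear part $A\in\mathcal L(X,Y)$, and (a) and (c) hold with $\omega(r)=Lr^\alpha$. The conclusions of Theorem 2.1 hold whenever $(1-\alpha)\kappa\|A\|<1/4$. For every $\alpha\in(0,1)$ they can fail when $(1-\alpha)\kappa\|A\|=12$.*

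*Proof* Condition (b) is automatic. We may assume $X\ne\{0\}$, and then (4) at $t=0$ gives $\kappa\|A\|\ge1$. In the first case, therefore,
$$2(1+\kappa\|A\|)(1-\alpha)\le4\kappa\|A\|(1-\alpha)<1,$$
and Theorem 2.2 applies.

For the second assertion, take $q$ from Theorem 4.1 with $\omega(r)=r^\alpha$. Put $h(x)=x/(1-\alpha)$, $f(p,x)=h(x)+q(x)-p$ and $F\equiv0$. The mappings $G$, $g$ and $S$ are the same as in that theorem, with $\kappa=12$ and $\|A\|=1/(1-\alpha)$. □

We have not determined the best constant between $1/4$ and $12$. Nor do we know whether (3) remains necessary when $X$ and $Y$ are required to be Hilbert spaces.
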